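# Optimal Convergence Exponents for the Parallel Decomposition of Long-Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence rate of the overlapping decomposition scheme of Shin, Faulwasser, Zanon, and Zavala can be improved. We consider a class of convex, time-varying optimal control problems whose sensitivities decay like $\rho^i$, and we let each processor hold an arbitrary proper subset of the stages. The best worst-case error at stage $i$ after $T$ rounds is $\rho^{d_T(i)}$, where $d_T$ solves an explicit max–min recursion. This holds up to a factor per round that depends only on $\rho$ and on the number of non-contiguous subsets. The lower bound requires a high-dimensional state. It covers all randomized algorithms with unlimited local computation and bounded messages, whose length may be exponential in the dimension. For subdomains of length $L$ with overlap $\omega$ on a long horizon, the optimal exponent per round is $\omega+\operatorname{dist}(\omega,L\mathbb Z)$, and the original scheme attains it. We also construct smooth time-invariant problems on which no method that reads a bounded number of bits from subproblems of length $2\omega$ improves the original convergence factor by more than a constant.

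## I. Introduction

Long-horizon optimal control problems (OCPs) can be solved in parallel by assigning overlapping time windows to different processors. In the scheme of Shin, Faulwasser, Zanon, and Zavala [1], each window receives an initial state and a terminal adjoint from its neighbors. Suppose that a boundary perturbation is damped by a factor $\varepsilon_i\to0$ at distance $i$, a property called *asymptotic decay of sensitivity* (ADS). Theorem 1 of [1] shows that the error then contracts by $2\varepsilon_\omega$ per iteration, where $\omega$ is the overlap. One may hope to do much better with other transmission conditions, acceleration, coarse problems, or a different distribution of the data.

In this work, we determine the best exponent that such changes can achieve on a class of convex OCPs with $\varepsilon_i=\Gamma\rho^i$. For every assignment of stages to processors, we give an upper bound (Theorem 1) and a lower bound with the same exponent (Theorem 2). The lower bound limits the length of the messages but not their content. It holds when the state dimension is large compared with the logarithm of that length. In this regime, and up to constant factors per round, we obtain three consequences.

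- On a long horizon with subdomains of length $L$, the optimal factor per round is $\rho^{\omega+\operatorname{dist}(\omega,L\mathbb Z)}$, and the scheme of [1] attains it. In particular, no algorithm gains from raising the overlap from $L/2$ to $L$.
- If each processor holds at most $2\omega$ stages, contiguous or not, then $\rho^\omega$ is the best possible factor on a long horizon.
- The factor $2\varepsilon_\omega$ is optimal in the time-invariant setting of [1], among methods that access the problem through subproblems of length at most $2\omega$.

The constants depend on $\rho$, so these statements are informative when the overlap is large.

Rates that improve exponentially with the overlap have been established for nonlinear OCPs [2], constrained quadratic programs [3], and continuous-time problems [4]. Overlapping decomposition is also used within Newton methods [5]. These works analyze particular algorithms. For linear elliptic problems, it is classical that a two-subdomain iteration benefits from the full width of the overlap [6], and our upper bounds are maximum-principle arguments in the spirit of Lions [7]. Arjevani and Shamir [8] proved round lower bounds for distributed convex optimization under a span assumption on the iterates. Assadi, Karpov, and Zhang [9] proved unconditional bounds for linear programs whose constraints are divided between two parties. We know of no published lower bound that gives the exponent for general overlapping assignments. Shared data are a known obstacle to round lower bounds [10]. We handle them by adapting the induction of Viola and Wigderson [11] and the counting argument of Babai et al. [12] to a variant of pointer chasing [13].

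Section II introduces the problem class and the model of computation. Section III proves the upper bound, and Section IV proves the lower bound. Section V derives the three consequences.

## II. Basic Definitions and Setting

We write $\mathbb I_{a:b}:=\mathbb Z\cap[a,b]$. Fix $\rho\in(0,1)$ and let $q:=\rho+\rho^{-1}-2>0$. An *instance* is a sequence of closed proper convex functions $\phi_1,\dots,\phi_N:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. For $0\le a<b\le N$, the problem $\mathcal P_{a:b}(x_a,\lambda_b)$ with initial state $x_a$ and terminal adjoint $\lambda_b$ is

$$
\min\ \sum_{i=a}^{b-1}\Big(\frac q2\|x_i\|^2+\frac12\|u_i\|^2+\phi_{i+1}(x_i+u_i)\Big)+\lambda_b^\top x_b
\quad\text{s.t.}\quad x_{i+1}=x_i+u_i. \tag{1}
$$

When the $\phi_i$ are indicators of polyhedra, (1) is a linear quadratic problem with inequality constraints.

Let $H$ be the tridiagonal matrix indexed by $\mathbb I_{a+1:b}$, with diagonal $(2+q,\dots,2+q,1)$ and off-diagonal entries $-1$. It is positive definite, so (1) has a unique solution, characterized by

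$$
0\in (Hx)_i+\partial\phi_i(x_i)-\mathbf 1_{i=a+1}\,x_a+\mathbf 1_{i=b}\,\lambda_b,\qquad i\in\mathbb I_{a+1:b}. \tag{2}
$$

The adjoints are $\lambda_i=qx_i-u_i=(1+q)x_i-x_{i+1}$ for $a\le i<b$. We put $z_i:=(x_i,\lambda_i)$ and $\|z_i\|:=\max(\|x_i\|,\|\lambda_i\|)$. Within a stage we use the Euclidean norm, rather than the maximum norm of [1], so that constants do not depend on $n$.

The goal is to compute the solution $z^*$ of $\mathcal P_{0:N}(0,0)$. An instance is *normalized* if $\max_i\|z_i^*\|\le1$.

There are $K\ge2$ processors. Processor $j$ knows $\phi_s$ for $s\in W_j$, where $W_1,\dots,W_K$ are proper subsets of $\mathbb I_{1:N}$ that cover it. A *protocol* runs for $T\ge1$ rounds. In each round, all processors simultaneously post $B$ bits each on a public board. A message is an arbitrary function of the sender's data, the earlier messages, and a shared random string. The output is an arbitrary function of the final board and the random string.

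The *convergence exponents* of the assignment are defined on $\mathbb I_{1:N}$ by

$$
d_0(i):=0,\qquad d_{t+1}(i):=\max_{j}\ \min_{s\in\mathbb I_{1:N}\setminus W_j}\big(d_t(s)+|s-i|\big). \tag{3}
$$

Each $d_t$ is 1-Lipschitz, and $0\le d_t\le Nt$. Hence $d_t(s)+|s-i|$ is nondecreasing as $s$ moves away from $i$.

A set of stages is *split* if it is contained in no $W_j$. For every split set $S$, (3) gives

$$
d_{t+1}(i)\le\max_{s\in S}\big(d_t(s)+|s-i|\big). \tag{4}
$$

Let $p$ be the least integer such that every split interval has a split subset of at most $p$ stages. We can always take the two endpoints and one missed stage for each non-contiguous $W_j$. Thus $p$ is at most two plus the number of non-contiguous sets.

**Remark 1.** If $i\in W_j$, the minimum in (3) is attained at the nearest stage outside $W_j$ on the left or on the right. If $i\notin W_j$, it equals its least possible value $d_t(i)$. Therefore the exponents do not change when each $W_j$ is broken into its maximal intervals and these are given to separate processors.

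The following constants depend only on $\rho$:

$$
\Gamma_0:=\frac1{\rho(1-\rho)},\qquad \Gamma:=\frac{2\Gamma_0}{\rho},\qquad C:=\frac{3\Gamma}{\rho^2},\qquad c:=\frac{\rho^{3/2}(1-\rho)}{30}.
$$

## III. Convergence Results

We first record the inverse $G:=H^{-1}$. For $(a,b)=(0,N)$ and $i\le j$,

$$
G_{ij}=G_{ji}=\frac{(\rho^{-i}-\rho^{i})(\rho^{j}+\rho^{2N-1-j})}{(\rho^{-1}-\rho)(1+\rho^{2N-1})}.
$$

Indeed, the two factors in the numerator solve $y_{i-1}+y_{i+1}=(2+q)y_i$ with $y_0=0$ and $y_N=y_{N-1}$, respectively. The denominator is their Wronskian. It follows, for every horizon, that

$$
0<G_{ij}\le\frac{\rho^{|i-j|}}{1-\rho},\qquad G_{ii}\ge\rho,\qquad \frac{G_{ij}^2}{G_{ii}G_{jj}}\ge(1-\rho^2)\rho^{2|i-j|}. \tag{5}
$$

**Lemma 1.** *The restriction $z^*_{a:b}$ solves $\mathcal P_{a:b}(x_a^*,\lambda_b^*)$. Moreover, the difference of any two solutions of (1) satisfies*

$$
\|\Delta z_i\|\le\Gamma w_i,\qquad w_i:=\rho^{i-a}\|\Delta x_a\|+\rho^{b-i}\|\Delta\lambda_b\|.
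$$

*Proof.* If $b<N$, substituting $\lambda_b^*=(1+q)x_b^*-x_{b+1}^*$ into the last row of (2) gives row $b$ of the full problem. The other rows already agree. This proves the first claim.

Let $e_i:=\|\Delta x_i\|$. Subtract the two versions of (2), take the inner product with $\Delta x_i$, and use the monotonicity of $\partial\phi_i$. Dividing by $e_i$ gives

$$
(He)_i\le\mathbf 1_{i=a+1}\|\Delta x_a\|+\mathbf 1_{i=b}\|\Delta\lambda_b\|, \tag{6}
$$

which also holds when $e_i=0$. Multiplying by the nonnegative matrix $G$ and using (5) yields $e_i\le\Gamma_0w_i$. Finally, $\|\Delta\lambda_i\|\le(1+q)e_i+e_{i+1}\le\Gamma w_i$ for $i<b$, because $1+q\le1/\rho$ and $w_{i+1}\le w_i/\rho$. ∎

Thus all instances satisfy ADS with $\varepsilon_i=\Gamma\rho^i$. We now apply the scheme of [1] with a restriction rule adapted to the assignment.

**Theorem 1 (Upper bound).** *There is a deterministic protocol with $B=O_\rho(nN^2T)$ such that, on every normalized instance,*

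$$
\|z_i^{(T)}-z_i^*\|\le C^T\rho^{d_T(i)}\qquad\text{for all } i\in\mathbb I_{1:N}.
$$

*Proof.* Start from $z^{(0)}=0$, and suppose that the bound holds after $t$ rounds. For each $i$, choose $j$ that attains the maximum in (3). By Remark 1, we may assume that $i\in W_j$. Let $\mathbb I_{a+1:b}$ be the maximal interval of $W_j$ containing $i$.

Processor $j$ solves $\mathcal P_{a:b}(x_a^{(t)},\lambda_b^{(t)})$, using the exact boundary value if $a=0$ or $b=N$. It posts the result at stage $i$, rounded to accuracy $\rho^{NT}$.

If $a>0$, then $d_t(a)+i-a\ge d_{t+1}(i)$. If $b<N$, then

$$
d_t(b)+b-i\ge d_t(b+1)+(b+1-i)-2\ge d_{t+1}(i)-2.
$$

By Lemma 1, the new error is at most

$$
2\Gamma\rho^{-2}C^t\rho^{d_{t+1}(i)}+\rho^{NT}\le C^{t+1}\rho^{d_{t+1}(i)}.
$$

The vectors to be posted have norm at most $1+C^T$. A $\rho^{NT}$-net of this ball can be indexed with $O_\rho(nNT)$ bits, and each processor posts at most $2N$ vectors. ∎

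## IV. Lower Bounds from Linear Quadratic Problems

The main theorem states that the exponent in Theorem 1 cannot be improved. For a sufficiently large absolute constant $A$, we consider the dimension conditions

$$
n\ge A\,N^2T^2K^T\ln(KTB), \tag{7}
$$

$$
n\ge A\,NT\big(T+\ln(KB)\big). \tag{8}
$$

**Theorem 2 (Lower bound).** *Assume (7), or assume that all $W_j$ are intervals and that (8) holds. For every $i\in\mathbb I_{1:N}$, there is a finite family of normalized instances such that every protocol, on some member, estimates $x_i^*$ with error at least*

$$
(c/\sqrt p)^T\rho^{d_T(i)}
$$

*with probability greater than $1/3$. The $\phi_s$ can be taken to be indicators of polyhedra. They can also be taken to be convex, Lipschitz, and $C^\infty$.*

For fixed $\rho,N,K,T$ and large $n$, Theorems 1 and 2 apply together to message lengths ranging from $O(n)$ to $2^{\Omega(n)}$. To prove Theorem 2, we make the optimal trajectory evaluate a circuit that the processors cannot evaluate in $T$ rounds.

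### A. Encoding a circuit in the constraints

A *split circuit* is a directed graph whose vertices, called gates, are pairs $(t,s)$ of a level $t\in\mathbb I_{0:T}$ and a stage $s\in\mathbb I_{1:N}$. We require the following.

- The only gate of level $T$ is the root $(T,i)$, and every other gate has an outgoing edge.
- Gates of level $0$ have no parents.
- The parents of a gate of level $t\ge1$ have level $t-1$, and their stages form a split set.

The *weight* of the circuit is the following sum over paths from level $0$ to the root:

$$
Z:=\sum_{(0,s_0)\to\cdots\to(T,s_T)}\rho^{-2\sum_{t=1}^T|s_t-s_{t-1}|}.
$$

Given an alphabet $\Sigma$ with at least two symbols, each gate $v$ carries a table $Y_v$. It maps the symbols of the parents to a symbol $\theta_v\in\Sigma$. At level $0$, the table is a single symbol.

**Lemma 2.** *Consider a split circuit with $\nu$ edges, and let $n\ge(\nu+1)\lceil8\ln|\Sigma|\rceil$. Every choice of tables can be encoded in a normalized instance, of either type in Theorem 2, so that:*

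1. *$\phi_s$ depends only on the tables at stage $s$;*
2. *any estimate of $x_i^*$ with error less than $c^TZ^{-1/2}$ determines the root symbol.*

*Proof.* Let $m:=\lceil8\ln|\Sigma|\rceil$. There are unit vectors $\xi(\theta)\in\mathbb R^m$, $\theta\in\Sigma$, with pairwise inner products at most $1/2$. To find them, choose greedily from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, each choice excludes a fraction of at most $e^{-m/8}$.

Add an edge $e_0$ leaving the root, and give each edge its own block of $m$ state coordinates. Remaining coordinates are unused. In subscripts of $G$ and $x$, a gate stands for its stage.

Set $E_{e_0}:=1$. Working down from the root, define for each gate $v$ and each edge $e=(u\to v)$

$$
E_v:=\sum_{e'\in\mathrm{out}(v)}E_{e'},\qquad \sigma_e^2:=\frac{G_{uv}^2}{G_{uu}G_{vv}}\le1,\qquad E_e:=\frac{25E_v}{\sigma_e^2},
$$

$$
\alpha_e:=\sqrt{E_e/G_{uu}},\qquad \beta_e:=\frac{\alpha_eG_{uv}}{2G_{vv}}.
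$$

For the added edge, put $\alpha_{e_0}:=G_{ii}^{-1/2}$ and $\beta_{e_0}=\sigma_{e_0}:=0$.

For each possible input tuple $\vartheta$ of $v$, define a vector $g_v(\vartheta)$. Its block $e$ is $-\beta_e\xi(\vartheta_e)$ if $e$ enters $v$, is $\alpha_e\xi(Y_v(\vartheta))$ if $e$ leaves $v$, and is zero otherwise. Let $\bar\vartheta$ denote the true input of $v$. Put $\bar g_v:=g_v(\bar\vartheta)$ and

$$
\bar x_s:=\sum_vG_{sv}\,\bar g_v .
$$

For $e=(u\to v)$, block $e$ of $\bar x_s$ is $(G_{su}\alpha_e-G_{sv}\beta_e)\xi(\theta_u)$. The definitions give

$$
\beta_e(G_{vu}\alpha_e-G_{vv}\beta_e)=\tfrac{25}4E_v,\qquad \alpha_e(G_{uu}\alpha_e-G_{uv}\beta_e)=E_e(1-\sigma_e^2/2).
$$

With $E_v':=\sum_{e\in\mathrm{out}(v)}E_e(1-\sigma_e^2/2)\in(0,E_v]$, we obtain

$$
g_v(\vartheta)^\top\bar x_v=E_v'\,\xi(Y_v(\vartheta))^\top\xi(\theta_v)-\tfrac{25}4E_v\sum_{e\in\mathrm{in}(v)}\xi(\vartheta_e)^\top\xi(\bar\vartheta_e).
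$$

For $\vartheta=\bar\vartheta$, this equals $h_v:=E_v'-\frac{25}4E_v|\mathrm{in}(v)|$, which does not depend on any table. For $\vartheta\ne\bar\vartheta$, at least one inner product in the sum is at most $1/2$, so

$$
g_v(\vartheta)^\top\bar x_v\ge h_v+\tfrac{25}8E_v-2E_v>h_v+E_v. \tag{9}
$$

Let $\phi_s$ be the indicator of the polyhedron

$$
\{x:\ g_v(\vartheta)^\top x\ge h_v\ \text{ for all gates } v \text{ at stage } s \text{ and all }\vartheta\}.
$$

Alternatively, take a convex Lipschitz $C^\infty$ function $\chi$ that vanishes on $(-\infty,-1]$ and has $\chi'(0)=1$, and let

$$
\phi_s(x):=\sum_{v\text{ at }s}\ \sum_\vartheta E_v\,\chi\Big(\frac{h_v-g_v(\vartheta)^\top x}{E_v}\Big).
$$

Claim 1 holds in both cases. By (9), only the true inputs are active at $\bar x_s$, and hence

$$
-(H\bar x)_s=-\sum_{v\text{ at }s}\bar g_v\in\partial\phi_s(\bar x_s).
$$

By (2), $\bar x$ is the optimal trajectory.

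It remains to normalize. Since $G_{su}^2\le G_{ss}G_{uu}$, both $G_{su}\alpha_e$ and $G_{sv}\beta_e$ lie in $[0,\sqrt{G_{ss}E_e}]$. Therefore $\|\bar x_s\|^2\le(1-\rho)^{-1}\sum_vE_v$.

The sum of $E_v$ over a level is at least 25 times the sum over the next level. The sum over level $0$ equals the sum over paths of $\prod_e25/\sigma_e^2$. By (5),

$$
\sum_vE_v\le2\Big(\frac{25}{1-\rho^2}\Big)^TZ.
$$

The adjoints have norm at most $(2/\rho)\max_s\|\bar x_s\|$. The whole solution is thus bounded by

$$
R:=\frac2\rho\sqrt{\frac{2Z}{1-\rho}}\Big(\frac5{\sqrt{1-\rho^2}}\Big)^T.
$$

Replacing $\phi_s(x)$ by $R^{-2}\phi_s(Rx)$ divides the solution by $R$ and normalizes the instance.

Block $e_0$ of $x_i^*$ is now $\sqrt{G_{ii}}\,\xi(\theta_{\rm root})/R$. Its possible values are at least $\sqrt\rho/R$ apart, and $\sqrt\rho/(2R)\ge c^TZ^{-1/2}$. This proves claim 2. ∎

### B. Arbitrary assignments

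A *pointer tree* of depth $0$ is a sign $\pm1$, which is also its value. A pointer tree of depth $h$ consists of $K$ digits $f_1,\dots,f_K\in\mathbb I_{1:k}$ and one subtree of depth $h-1$ for each element of $(\mathbb I_{1:k})^K$. Its value is that of the subtree indexed by $(f_1,\dots,f_K)$.

In the next lemma, processor $j$ sees everything except the $j$th digit of each node. The induction over families of trees follows [11]. The count of messages on a grid of inputs comes from the one-round bound in [12].

**Lemma 3.** *There is a $k$ with $\ln k=O(K^{T-1}\ln(KTB))$ such that no deterministic $T$-round protocol finds the value of a uniformly random pointer tree of depth $T$ with probability above $3/5$.*

*Proof.* For a random variable $X$ on a finite set $\mathcal X$, let $\mathsf D(X):=\ln|\mathcal X|-\mathsf H(X)\ge0$, where $\mathsf H$ is entropy in nats. Define $\mathsf D(X\mid O)$ in the same way using conditional entropy. If $U$ is uniform on $\mathcal X$, the Gibbs inequality states that

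$$
\mathbb E\,\psi(X)\le\mathsf D(X)+\ln\mathbb E\,e^{\psi(U)}. \tag{10}
$$

Set $\kappa_0:=4$ and

$$
r_h:=32TKB\,\kappa_{h-1},\quad \kappa_h:=\kappa_{h-1}+r_h^K,\quad k:=32TKr_T^2,\quad \gamma_h:=\frac18+\frac h{16T}.
$$

Since $r_{h+1}\le64TKB\,r_h^K$, the number $k$ has the stated size.

We prove the following claim for $h\le T$. Let $X$ be a finite family of trees of depth $h$ with an arbitrary joint distribution, and let $\Omega$ be a subset of its index set. For each $y\in\Omega$, let $P_y\in\{\pm1\}$ be the output of a deterministic $h$-round protocol run on the whole family. Then

$$
\sum_{y\in\Omega}\mathbb E\big[P_y\operatorname{val}(X_y)\big]\le\gamma_h|\Omega|+\kappa_h\mathsf D(X). \tag{11}
$$

For a single uniform tree and $h=T$, this bounds the success probability by $19/32<3/5$.

For $h=0$, the $P_y$ are constants. Apply (10) to $\psi=\frac14\sum_{y\in\Omega}P_yX_y$ and use $\ln\cosh(1/4)\le1/32$.

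Now let $h\ge1$ and $r:=r_h$. Write $X=(F_1,\dots,F_K,S)$. Here $F_j$ lists the $j$th top digits of all trees, and $S$ is the family of all their subtrees of depth $h-1$.

*Step 1: a grid of inputs.* For $j=1,\dots,K$ in turn, replace $F_j$ by $r$ copies $F_j^1,\dots,F_j^r$. Draw them independently from the conditional law of $F_j$ given all other variables $O$ present at that point. This changes the total value of $\mathsf D$ from $\mathsf D(O)+\mathsf D(F_j\mid O)$ to $\mathsf D(O)+r\,\mathsf D(F_j\mid O)$, so it multiplies it by at most $r$.

Let $\mathbf F$ collect all the copies. Then $\mathsf D(\mathbf F,S)\le r^K\mathsf D(X)$. Moreover, for each $l\in(\mathbb I_{1:r})^K$, the input $X^l:=(F_1^{l_1},\dots,F_K^{l_K},S)$ has the law of $X$.

*Step 2: the first round.* Let $\mathbf M$ collect the first-round messages of all protocols $P_y$ on all inputs $X^l$. The message of processor $j$ does not depend on $l_j$. Thus $\mathbf M$ is described by $|\Omega|Kr^{K-1}B$ bits, and

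$$
\mathsf D(S\mid\mathbf F,\mathbf M)\le r^K\mathsf D(X)+|\Omega|Kr^{K-1}B. \tag{12}
$$

*Step 3: collisions.* Call $y\in\Omega$ bad if, for some $j$, two of the digits $F_j^1(y),\dots,F_j^r(y)$ coincide. For uniform $\mathbf F$, these events would be independent, each with probability at most $Kr^2/(2k)$. By (10),

$$
\mathbb E\,\#\{\text{bad }y\}\le r^K\mathsf D(X)+|\Omega|Kr^2/k. \tag{13}
$$

*Step 4: induction.* Condition on $(\mathbf F,\mathbf M)$. For each pair $(y,l)$, the remaining rounds of $P_y$ on $X^l$ form an $(h-1)$-round protocol on $S$. Its target is the subtree of $y$ selected by the top digits in $X^l$. The pairs with $y$ not bad have distinct targets.

Apply (11) at depth $h-1$ to these pairs, and bound each remaining term by $1$. Then average, use (12) and (13), and divide by $r^K$. This gives

$$
\sum_{y\in\Omega}\mathbb E\big[P_y\operatorname{val}(X_y)\big]\le\Big(\gamma_{h-1}+\frac{\kappa_{h-1}KB}{r}+\frac{Kr^2}k\Big)|\Omega|+(\kappa_{h-1}+r^K)\,\mathsf D(X).
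$$

Each fraction is at most $1/(32T)$, which proves (11). ∎

### C. Contiguous windows

When every gate of positive level has two parents, a much smaller alphabet suffices. The following lemma is needed only to replace (7) by (8).

**Lemma 4.** *Consider such a split circuit with $|\Sigma|=k:=2^{3T+10}KTB$ and independent uniform table entries. If processor $j$ sees only the tables at stages in $W_j$, then no deterministic $T$-round protocol finds the root symbol with probability above $1/3$.*

*Proof.* Put $B':=KTB$ and $r:=4^{T+3}B'$. Let $\pi_t$ be the board after $t$ rounds. Write $\operatorname{bias}(\theta\mid O)$ for the expected total variation distance between the law of $\theta$ given $O$ and the uniform law. Further conditioning cannot decrease it.

For a gate $v$ of level $t$, let $\delta_v$ be the bias of $\theta_v$ given $\pi_t$ and all tables except $Y_v$. At level $0$ it is zero. We claim that if $v$ has parents $u,u'$, then

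$$
\delta_v\le\delta_u+\delta_{u'}+2r/k+\sqrt{B'/r}=\delta_u+\delta_{u'}+2^{-T-2}. \tag{14}
$$

This gives $\delta_{\rm root}\le1/4$, so the success probability is at most $1/4+1/k<1/3$.

To prove (14), condition on all tables except $X:=Y_u$, $X':=Y_{u'}$, and $Y:=Y_v$. Then $\theta_u$ is a function of $X$, and $\theta_{u'}$ is a function of $X'$. Put $\pi:=\pi_{t-1}$.

No processor sees both $X$ and $X'$. For fixed $Y$, the pairs $(X,X')$ that produce a given $\pi$ therefore form a product set. Let $Q$ consist of $X$ and the round-$t$ messages of the processors that do not see $X'$. Let $Q'$ consist of $X'$ and the other round-$t$ messages. Then $Q$ and $Q'$ are independent given $(Y,\pi)$.

Given $(Y,\pi)$, draw independent copies $Q_1,\dots,Q_r$ of $Q$ and $Q_1',\dots,Q_r'$ of $Q'$. Let $O$ consist of $\pi$ and these copies. Since $X$ is independent of $Y$, the mutual information satisfies $\mathsf I(Y;\pi,Q)\le B'$, and likewise for $Q'$. Conditional independence gives

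$$
\mathsf I(Y;O)\le\mathsf I(Y;\pi)+r\,\mathsf I(Y;Q\mid\pi)+r\,\mathsf I(Y;Q'\mid\pi)\le2rB'.
$$

Let $V_{ab}(O)$ be the total variation distance from uniform of the entry $Y(a,b)$ given $O$. The entries of $Y$ are independent, so Pinsker's inequality yields $\sum_{a,b}\mathbb EV_{ab}^2\le rB'$.

Let $a_j$ and $b_l$ be the parent symbols determined by $Q_j$ and $Q'_l$. Each $(Y,\pi,Q_j,Q_l')$ has the law of $(Y,\pi,Q,Q')$. Hence

$$
\operatorname{bias}(\theta_v\mid\pi,Q,Q')\le r^{-2}\sum_{j,l}\mathbb EV_{a_jb_l}.
$$

Consider the terms in which $a_j$ occurs only once among $a_1,\dots,a_r$ and $b_l$ occurs only once among $b_1,\dots,b_r$. They involve distinct entries, so they contribute at most $\sqrt{B'/r}$ by the Cauchy–Schwarz inequality. The probability that $a_j$ is repeated is at most $r/k+\operatorname{bias}(\theta_u\mid Y,\pi)$, and similarly for $b_l$. Averaging over the fixed tables gives (14). ∎

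### D. Proof of the lower bound

**Proposition 1.** *Suppose that there is a split circuit with root stage $i$ and weight $Z$. Assume (7), or assume (8) and that every gate of positive level has two parents. Then the conclusion of Theorem 2 holds with the error bound $c^TZ^{-1/2}$.*

*Proof.* Suppose that a protocol has smaller error with probability at least $2/3$ on every instance from Lemma 2. It then finds the root symbol with that probability. For any distribution of the tables, fixing the random string gives a deterministic protocol that does at least as well on average.

In the two-parent case, $\nu\le2NT$. Condition (8) provides the dimension needed for the alphabet of Lemma 4, and we obtain a contradiction.

In the general case, we build the tables from a pointer tree of depth $T$. Consider the node reached after following $t$ pointers. For $t<T$, the gate $(t,s)$ outputs the address of this node together with those of its digits $f_j$ for which $s\notin W_j$.

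The parent stages of each gate of positive level form a split set. Each of the $K$ digits is therefore supplied by some parent, and the gate can compute the next address. The root outputs the sign at the final address. On inconsistent inputs, every table returns a fixed symbol.

A table at a stage $s\in W_j$ involves no $j$th digit. Processor $j$ of Lemma 3 can therefore construct $\phi_s$ for all $s\in W_j$ and run the protocol. We have $|\Sigma|\le(k+1)^{KT}$ and $\nu\le N^2T$, so (7) provides the required dimension. This contradicts Lemma 3. ∎

*Proof of Theorem 2.* For $t\ge1$ and each stage $s'$, the set

$$
\{s:\ d_{t-1}(s)+|s-s'|\le d_t(s')\}
$$

is split by (3). It is an interval because $d_{t-1}$ is 1-Lipschitz. Choose a split subset of at most $p$ stages as the parent stages of $(t,s')$, and keep only the gates that lead to $(T,i)$.

The resulting circuit has at most $p^T$ paths. Along each of them, $\sum_t|s_t-s_{t-1}|\le d_T(i)$ by telescoping. Thus $Z\le p^T\rho^{-2d_T(i)}$. If all $W_j$ are intervals, then $p=2$, and each parent set has exactly two elements because no single stage is split. Proposition 1 completes the proof. ∎

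## V. Examples

### A. Uniform partitions

Let $N=KL-1$, and partition $\mathbb I_{0:N}$ into the subdomains $\mathbb I_{jL:(j+1)L-1}$, $j\in\mathbb I_{0:K-1}$. For an overlap $\omega\ge1$, put

$$
a_j:=\max(jL-\omega,0),\qquad b_j:=\min((j+1)L-1+\omega,N),\qquad W_j:=\mathbb I_{a_j+1:b_j}.
$$

The scheme of [1] solves the problems $\mathcal P_{a_j:b_j}(x_{a_j}^{(t)},\lambda_{b_j}^{(t)})$ and keeps each solution on its own subdomain. Define

$$
d:=\omega+\operatorname{dist}(\omega,L\mathbb Z),\qquad D:=\omega+(T-1)d.
$$

**Corollary 1.** *Started from zero on a normalized instance, the scheme of [1] has error at most $C^T\rho^D$ at every stage after $T$ iterations.*

*Conversely, assume (8), and assume that $2\omega\le L$ or $N\ge2dT+L$. Then there is a stage at which every protocol, on some normalized instance, has error at least $(c/\sqrt2)^T\rho^D$ with probability greater than $1/3$.*

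*Proof.* A stage at offset $o\in\mathbb I_{0:L-1}$ in its subdomain has distances $\omega+o$ and $\omega+L-1-o$ from the ends of the untruncated window. Ends at $0$ or $N$ carry exact data.

The other exchanged values lie at the offsets $o=(-\omega)\bmod L$ and $L-1-o$. For these offsets, both distances are at least $d-1$. By Lemma 1, the largest error in the exchanged values is multiplied by at most $2\Gamma\rho^{d-1}$ in each iteration. In the last iteration, every stage has distance at least $\omega$ from the inexact ends of its window. The final error is therefore at most

$$
2\Gamma\rho^\omega(2\Gamma\rho^{d-1})^{T-1}\le C^T\rho^D.
$$

For the converse, every pair $\{jL-\omega,jL+\omega\}\subseteq\mathbb I_{1:N}$ is split. Indeed, windows of index at least $j$ miss the first stage, and the others miss the second.

If $s\equiv\pm\omega\pmod L$ and $jL$ is a multiple of $L$ nearest to $s$, both members of this pair lie within distance $d$ of $s$. They are again congruent to $\pm\omega$. Start from a multiple $i$ of $L$ with the pair $\{i-\omega,i+\omega\}$, and apply (4) repeatedly. This gives $d_T(i)\le D$, provided that all stages used lie in $\mathbb I_{1:N}$.

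If $N\ge2dT+L$, we choose $dT<i\le N-dT$. If $2\omega\le L$, we choose $i=L$ and use the same pair at every step. Now apply Theorem 2. ∎

The optimal exponent $d$ is a staircase function of the overlap. It equals $2\omega$ for $\omega\le L/2$, stays at $L$ for $L/2\le\omega\le L$, and then rises again with slope two. The exponent $\omega$ in [1] is exact precisely when $L$ divides $\omega$.

### B. Scattered and coarse data

By Remark 1, adding a coarse processor that holds every $m$th stage, with $m\ge2$, leaves all exponents unchanged. We can also optimize over all assignments with a given number of stages per processor.

**Corollary 2.** *Suppose that $|W_j|\le2\omega$ for all $j$, that $N\ge2\omega T+1$, and that (7) holds. Then every protocol, on some normalized instance, has error at least $(c'\rho^\omega)^T$ at stage $\omega T+1$ with probability greater than $1/3$. Here $c':=c\sqrt{(1-\rho^2)/2}$.*

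*Proof.* Every set of $2\omega+1$ stages is split. Place the root at stage $\omega T+1$, and give each gate of positive level at stage $s$ the parent stages $\mathbb I_{s-\omega:s+\omega}$. Then

$$
Z=\Big(\sum_{|h|\le\omega}\rho^{-2|h|}\Big)^T\le\Big(\frac{2\rho^{-2\omega}}{1-\rho^2}\Big)^T,
$$

and Proposition 1 applies. ∎

With $L=1$, the scheme of [1] uses at most $2\omega$ stages per processor and attains this exponent.

### C. Time-invariant problems

The problems in [1] are time-invariant, so a processor that knows one stage knows them all. In that setting, we instead restrict access to a subproblem solver.

In each of $T$ rounds, a *solver-based method* submits subproblems of length at most $2\omega$, with boundary data of its choice. It reads at most $B$ bits per round, each a function of the solution of one subproblem. All choices may depend on earlier rounds and on randomness.

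**Theorem 3.** *For all positive integers $\omega,T,B$, there is a finite family of time-invariant OCPs, with common horizon, boundary data, and initial guess $z^{(0)}$, that has the following properties.*

1. *The dynamics are linear, the stage cost is $C^\infty$, and there are no inequalities. The state dimension is $O(\omega T^2(T+\ln(\omega TB)))$.*
2. *For every horizon and all boundary data, there is a unique KKT point, which is the minimizer. ADS holds with $\varepsilon_i=3\Gamma\rho^i$.*
3. *Every solver-based method, on some member of the family, has error at least $(c\rho^\omega/\sqrt2)^T\max_i\|z_i^{(0)}-z_i^*\|$ with probability greater than $1/3$.*

*Proof.* Let $N:=2\omega T+1$, and let the $W_j$ be all intervals of $2\omega$ stages. The pairs $\{s-\omega,s+\omega\}$ are split, so $d_T(\omega T+1)\le\omega T$. Take the smooth family given by Theorem 2 under (8).

Choose smooth, compactly supported cutoffs with values in $[0,1]$ as follows. The function $\zeta$ equals $1$ on the unit ball of $\mathbb R^n$. The function $\zeta_s$ equals $1$ near $\rho^s$ and is supported in $(\rho^{s+1/2},\rho^{s-1/2})$. For small $\eta\in(0,1)$, put

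$$
\Phi(x,\tau):=\eta^2\zeta(x)\sum_{s=1}^N\zeta_s(\tau)\,\phi_s(x/\eta).
$$

Add a scalar clock state with $\tau_{i+1}=\rho\tau_i$. In (1), replace $\phi_{i+1}(x_i+u_i)$ by $\Phi(x_i+u_i,\rho\tau_i)$. This gives property 1.

Since the $\phi_s$ are convex and Lipschitz, there is a $\delta=O(\eta)$, common to the finite family, such that

$$
\nabla_x^2\Phi\succeq-\delta I,\qquad\|\partial_\tau\nabla_x\Phi\|\le\delta,\qquad|\partial_\tau^2\Phi|\le\delta.
$$

Choose $\eta$ so that $2N\delta/(1-\rho)\le1/3$.

Minimizers exist on every horizon because $\Phi$ is bounded. Compare two KKT points on a horizon $\mathbb I_{a:b}$. Each clock trajectory meets the supports of the $\zeta_s$ at most $N$ times. Thus (6) holds with an additional term $f_i$ on its right side. This term equals $\delta(e_i+|\Delta\tau_i|)$ on a set of at most $2N$ stages and vanishes elsewhere.

If the boundary data agree, (5) gives $\max_ie_i\le\frac13\max_ie_i$, which proves uniqueness. Otherwise, form $w_i$ from the full boundary perturbations, including the clock and its adjoint. Then $|\Delta\tau_i|\le w_i$ and $\rho^{|i-j|}w_j\le w_i$. For $M:=\max_ie_i/w_i$, we obtain $M\le\Gamma_0+(M+1)/3$. Since $\Gamma_0\ge4$, this implies $M\le2\Gamma_0$.

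The formula for $\lambda_i$ is unchanged, so $\|\Delta\lambda_i\|\le2\Gamma w_i$. The clock adjoint satisfies $\mu_i=\rho\big(\mu_{i+1}+\partial_\tau\Phi(x_{i+1},\tau_{i+1})\big)$. Hence

$$
|\Delta\mu_i|\le w_i+\sum_{j>i}\rho^{j-i}f_j\le\Big(1+\frac{M+1}3\Big)w_i\le\Gamma_0w_i.
$$

This proves property 2.

Finally, take $x_0=0$, $\tau_0=1$, and zero terminal adjoints on $\mathbb I_{0:N}$. The solution has $\tau_i=\rho^i$ and $\mu_i=0$. Its $(x,\lambda)$ part is $\eta$ times the solution of the underlying normalized instance. The guess with $x=\lambda=0$, $\mu=0$, and the exact clock therefore has error at most $\eta$.

A subproblem of length at most $2\omega$ involves only the $\phi_s$ from one set $W_j$, which is determined by its initial clock value. Every solver-based method is thus a protocol in the sense of Section II. Theorem 2 gives property 3. ∎

On these problems, [1, Theorem 1] with $L=1$ gives the factor $2\varepsilon_\omega=6\Gamma\rho^\omega$. Theorem 3 shows that a solver-based method can improve only the constant in this factor.

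## VI. Conclusions

For the class (1) in high dimension, we have determined the optimal convergence exponent for every assignment of stages to processors. It is attained by exchanging states and adjoints between contiguous windows. On uniform partitions of a long horizon, the scheme of [1] attains it without modification. The constants per round remain unmatched, and the optimal rate in a fixed small dimension is not determined here. The hard instances rely on many inequalities or on large higher derivatives, so faster methods remain possible for unconstrained quadratic problems and for uniformly smooth ones.
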